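# Robust Vehicle Routing with Time Windows When All Customers Share One Worst-Case Distribution

Claude

*Autonomous unpublished manuscript*

The routing model of Zhang, Zhang, Lim, and Sim minimizes a sum of *service fulfillment risk indices* (SRIs), each evaluated under the distribution in a Wasserstein ball that is worst for one customer. Travel times, however, have a single distribution. We determine the worst case of the total SRI when all customers share it. For type-1 Wasserstein balls with an $\ell_p$ norm and no upper bounds on travel times, it equals the value of a deterministic problem in which a delay budget is spread over the arcs. For $p=\infty$ it coincides with the customer-wise sum. For $p=1$ it has a closed form in which the deadlines of only one vehicle are advanced. For every rational $p$ in between, evaluating a plan is NP-hard but admits a fully polynomial-time approximation scheme, and optimizing over plans is $\Sigma_2^{\mathrm P}$-hard. We also find the sharp factor by which customer-wise evaluation inflates the radius. When travel times have upper bounds and $p=1$, evaluating one route with $n$ customers within a factor $n^{1-\varepsilon}$ is NP-hard, so the factor $n$ guaranteed by the customer-wise sum is essentially optimal. The same construction answers a question of Boucher et al. on the Close to Most Strings problem.

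*Key words:* vehicle routing, Service Fulfillment Risk Index, Wasserstein distance, computational complexity

## 1. Introduction

In the Vehicle Routing Problem with Time Windows (VRPTW) under uncertain travel times, service quality is often measured by giving each customer an index of lateness risk and adding the indices. Zhang et al. (2021) do so with their Service Fulfillment Risk Index (SRI), which they make robust over a Wasserstein ball around the data. They show that this robustness amounts to advancing every customer's deadline.

Because the ambiguity is built into the index, each customer has a separate adversary. One adversary spends the entire radius on the roads to the first customer, another spends it again on the roads to the second, and so on. Out of sample, a plan is judged by its total SRI under one distribution. The best guarantee that the ball supports is therefore the worst case of the sum, which may be smaller than the sum of the worst cases.

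What is this common worst case, and what is lost by replacing it with separate ones? Wasserstein duality does not give the answer, because the SRI is not concave in the distribution. We show that the answer depends sharply on the norm and on whether travel times have upper bounds.

### Related literature

Riskiness indices were brought into routing by Jaillet et al. (2016) and developed for hard time windows by Zhang et al. (2019, 2021, 2024). Where these models allow ambiguity, they resolve it separately for each customer. We know of no earlier analysis of the common worst case.

For a single convex loss on an unrestricted support, the type-1 Wasserstein worst case is the empirical value plus a Lipschitz penalty (Mohajerin Esfahani and Kuhn 2018). It is approached by sending a vanishing mass far away, a device that we borrow (see also Gao and Kleywegt 2023). Recent work on nonlinear criteria treats one risk measure of one scalar aggregate (Tam and Pesenti 2025). Our objective adds many nonlinear indices of different delays.

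Our deterministic reformulation maximizes a sum of maxima of affine functions. Gorissen and den Hertog (2013) and Ardestani-Jaafari and Delage (2016) study such sums and the conservatism of treating their terms separately. Bertsimas et al. (2023) bound the benefit of coupling uncertainty sets across constraints, and note that this differs from imposing one worst case on all constraints. Our lower bounds must work within the narrow family of functions that the SRI generates along routes.

### Contributions

Items 1–3 concern the setting of Zhang et al. (2021): a type-1 ball, an $\ell_p$ norm, and travel times bounded only from below. We assume throughout that the depot has no deadline.

1. **Deterministic reformulation.** The common worst case is a maximum over delay vectors of norm at most the radius. For $p=1$, the adversary attacks one vehicle only.
2. **Sharp price of separation.** The customer-wise sum at radius $\theta$ lies between the common worst cases at radii $\theta$ and $\kappa\theta$. We find the best $\kappa$ for every plan. With $m$ routes of $K$ customers, it is $m$ for $p=1$, about $\frac12\sqrt{m\ln K}$ for $p=2$ and large $K$, and $1$ for $p=\infty$.
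3. **Complexity by norm.** Evaluation takes polynomial time for $p\in\{1,\infty\}$. For every other rational $p$, evaluation is NP-hard and planning is $\Sigma_2^{\mathrm P}$-hard, already with two samples and customer-specific service levels. Evaluation still has a fully polynomial-time approximation scheme.
4. **Bounded travel times.** For a box support, $p=1$, and a service level given in the input, no polynomial-time estimate is within $n^{1-\varepsilon}$ of the common worst case unless P = NP. The customer-wise sum is within $n$. As a by-product we obtain the same threshold for Close to Most Strings, for which Boucher et al. (2013) excluded an approximation scheme and asked whether a constant factor is possible.

### Overview

Section 2 states the two models, and Section 3 gives the reformulation. Section 4 compares the models. Sections 5 and 6 treat complexity for unbounded and bounded travel times, and Section 7 concludes. The proofs are collected in the electronic companion.

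### Notation

We write $[k]=\{1,\dots,k\}$, $(t)^+=\max\{t,0\}$, and $\boldsymbol d(I)=\sum_{a\in I}d_a$. For $p\in[1,\infty]$, the conjugate exponent $q$ satisfies $1/p+1/q=1$. The minimum of an empty set is $+\infty$. A number *estimates $Z$ within a factor $c$* if it lies in $[Z,cZ]$. In complexity statements, data are rational and encoded in binary.

## 2. Formulation of the Two Models

There are $n$ customers. A *plan* $\boldsymbol x$ partitions them into at most $m$ routes that leave the depot at time $0$. It must respect vehicle capacities and a budget on travel cost. Customer $l$ has an earliest time $\underline\tau_l\ge0$, a finite deadline $\overline\tau_l\ge0$, and a service level $\gamma_l\in[0,1)$.

Fix a plan. Let $\mathcal A_l$ be the set of arcs from the depot to $l$, let $k_l=|\mathcal A_l|$, and let $\mathcal A_{jl}$ be the set of arcs from an upstream node $j$ to $l$. Vehicles wait when they are early, so the delay at $l$ under travel times $\boldsymbol z$ is
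$$\xi_l(\boldsymbol z)=\max_j\{\underline\tau_j+\boldsymbol z(\mathcal A_{jl})\}-\overline\tau_l. \tag{1}$$
Here $j$ ranges over the nodes from the depot, whose earliest time is $0$, up to $l$. Under a distribution $\mathbb P$, the SRI is (Zhang et al. 2021, Theorem 1)
$$\rho_l(\mathbb P)=\min\{\alpha\ge0\mid \mathbb E_{\mathbb P}[(\xi_l+\alpha)^+]\le(1-\gamma_l)\alpha\}. \tag{2}$$

Let $\mathbb P^\dagger$ be uniform on the samples $\hat{\boldsymbol z}_1,\dots,\hat{\boldsymbol z}_N$, which lie in a support set $\mathcal W$. The ball $\mathcal F(\theta)$ consists of the distributions of those $\tilde{\boldsymbol z}\in\mathcal W$ that can be coupled with $\tilde{\boldsymbol z}^\dagger\sim\mathbb P^\dagger$ so that $\mathbb E\|\tilde{\boldsymbol z}-\tilde{\boldsymbol z}^\dagger\|_p\le\theta$. Except in Section 6, we take $\mathcal W=\{\boldsymbol z\mid\boldsymbol z\ge\underline{\boldsymbol z}\}$ with $\underline{\boldsymbol z}\ge\boldsymbol 0$.

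The *separate model* of Zhang et al. (2021) minimizes
$$S(\boldsymbol x,\theta)=\sum_l\min\Big\{\alpha\ge0\ \Big|\ \sup_{\mathbb P\in\mathcal F(\theta)}\mathbb E_{\mathbb P}[(\xi_l+\alpha)^+]\le(1-\gamma_l)\alpha\Big\}. \tag{3}$$
The *joint model* minimizes
$$J(\boldsymbol x,\theta)=\sup_{\mathbb P\in\mathcal F(\theta)}\sum_l\rho_l(\mathbb P). \tag{4}$$

**Proposition 1** *For any closed support set, $S(\boldsymbol x,\theta)=\sum_l\sup_{\mathbb P\in\mathcal F(\theta)}\rho_l(\mathbb P)$. Hence $J\le S\le nJ$.*

*Proof:* Given in EC.1.1.

The two models thus differ only in the order of a sum and a supremum. They also agree on which plans have finite risk.

## 3. Evaluating the Common Worst Case

If a delay equals $1$ with small probability $\pi$ and is very negative otherwise, its SRI is $\pi/(1-\gamma-\pi)$. This is strictly convex in $\pi$, so (4) is not a concave maximization problem.

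We study it through the *risk curve* of each customer:
$$f_l(s)=\min\{\alpha\ge0\mid s+\mathbb E_{\mathbb P^\dagger}[(\xi_l+\alpha)^+]\le(1-\gamma_l)\alpha\},\qquad s\ge0. \tag{5}$$
Its closed form is due to Zhang et al. (2021, Theorem 3), and can be seen as follows. Let $\Xi_{li}$ be the sum of the $i$ largest empirical delays at $l$, with $\Xi_{l0}=0$. The constraint in (5) says that $Ns+\Xi_{li}\le((1-\gamma_l)N-i)\alpha$ for $i=0,\dots,N$. It is solvable exactly when
$$s\le\bar s_l:=\max_{\alpha\in\mathbb R}\{(1-\gamma_l)\alpha-\mathbb E_{\mathbb P^\dagger}[(\xi_l+\alpha)^+]\},$$
and its least solution is then
$$f_l(s)=\max_{0\le i<(1-\gamma_l)N}\frac{Ns+\Xi_{li}}{(1-\gamma_l)N-i}. \tag{6}$$
As a function into $[0,+\infty]$, the curve is nondecreasing, convex, and left-continuous.

A shift of $\alpha$ in (5) shows that $f_l(s)$ equals $s/(1-\gamma_l)$ plus the empirical SRI with the deadline advanced by $s/(1-\gamma_l)$. The next theorem identifies the advances that one distribution can produce simultaneously. Let $\mathcal D(\theta)=\{\boldsymbol d\ge\boldsymbol 0\mid\|\boldsymbol d\|_p\le\theta\}$, and call $\boldsymbol d(\mathcal A_l)$ the *exposure* of $l$.

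**Theorem 1** *Fix a plan and $p\in[1,\infty]$.*

*(i) For every $\mathbb P\in\mathcal F(\theta)$ there is $\boldsymbol d\in\mathcal D(\theta)$ with $\rho_l(\mathbb P)\le f_l(\boldsymbol d(\mathcal A_l))$ for all $l$.*

*(ii) For every $\boldsymbol d\in\mathcal D(\theta)$ there are $\mathbb P_\epsilon\in\mathcal F(\theta)$ with $\rho_l(\mathbb P_\epsilon)\to f_l(\boldsymbol d(\mathcal A_l))$ for all $l$ as $\epsilon\downarrow0$.*

*Consequently,*
$$J(\boldsymbol x,\theta)=\max_{\boldsymbol d\in\mathcal D(\theta)}\sum_lf_l(\boldsymbol d(\mathcal A_l)),\qquad S(\boldsymbol x,\theta)=\sum_lf_l(\theta k_l^{1/q}). \tag{7}$$

*Proof:* Given in EC.1.2.

The formula for $S$ is that of Zhang et al. (2021). Since (i) and (ii) describe the whole vector of indices, they also cover weighted sums.

### The $\ell_1$ norm

For a route $r$, put $F_r(s)=\sum_{l\in r}f_l(s)$. When $p=1$, the separate objective is $\sum_rF_r(\theta)$.

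**Theorem 2** *If $p=1$, then*
$$J(\boldsymbol x,\theta)=\max_r\Big\{F_r(\theta)+\sum_{r'\ne r}F_{r'}(0)\Big\},$$
*where $r$ and $r'$ range over the routes of $\boldsymbol x$. In particular, $S\le mJ$.*

*Proof:* Given in EC.1.3.

One vehicle has its deadlines advanced by the full amount, and all the others are evaluated on the raw data.

This makes the joint model easy to formulate. Take a set-partitioning model with binary variables $y_r$ for the admissible routes that have $F_r(\theta)<\infty$. Minimize $\sum_rF_r(0)y_r+\eta$, and add the $n$ constraints
$$\eta\ge\sum_{r\ni l}\big(F_r(\theta)-F_r(0)\big)y_r\qquad\text{for every customer }l.$$

## 4. The Price of Separate Worst Cases

We first measure the difference between the models in units of the radius. Put $e_1=1$ and $e_k=k^{1/q}-(k-1)^{1/q}$ for $k\ge2$. Define
$$\kappa(\boldsymbol x)=\big\|(e_{k_l})_{l}\big\|_p,$$
where the vector has one entry for each customer.

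**Theorem 3** *For every plan and every $p\in[1,\infty]$,*
$$J(\boldsymbol x,\theta)\le S(\boldsymbol x,\theta)\le J(\boldsymbol x,\kappa(\boldsymbol x)\theta).$$
*The factor is sharp. For any routes and any $\theta>0$, there are samples, time windows, and service levels such that $J(\boldsymbol x,\theta')<S(\boldsymbol x,\theta)$ whenever $\theta'<\kappa(\boldsymbol x)\theta$.*

*Proof:* Given in EC.1.4.

For $p=\infty$ we have $\kappa=1$, so the separate model is exact. For $p=1$, $\kappa$ is the number of routes. For $1<p<\infty$ and $k\ge2$, the mean value theorem gives $q^{-p}/k\le e_k^p\le q^{-p}/(k-1)$. A plan with $m$ routes of $K$ customers therefore has
$$m\,q^{-p}\ln K\le\kappa^p\le m\,(2+q^{-p}\ln K).$$
Separation across vehicles inflates the radius by $m^{1/p}$, whereas separation along a route costs only a logarithmic factor.

The effect on the chosen plan can also be large. To show this we use *two-sample instances*. In these, all earliest times are $0$, all deadlines equal $\overline\tau$, and $\hat{\boldsymbol z}_2=\underline{\boldsymbol z}=\boldsymbol 0$. A customer has *slope* $b\ge2$ if $\gamma_l=\frac12-\frac1b$, and *offset* $h$ if its delay in the first sample is $2h$. Formula (6) becomes
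$$f_l(s)=\max\{b^\circ s,\ b(s+h)\},\qquad b^\circ=\frac{2b}{b+2}<2. \tag{8}$$
The remaining constraint, for $i=2$, holds whenever $\overline\tau\ge(b+2)(s+|h|)$. We always take $\overline\tau$ this large. A first customer gets offset $h$ from a depot arc of duration $\overline\tau+2h$. A later arc of duration $u$ raises the offset by $u/2$.

**Example 1** Let $p<\infty$, $\theta=1$, and $m\ge2$. The customers are $u_i,v_i$ for $i\in[m]$, all with slope $b$. The cost budget is zero. The only free arcs lead from the depot to $u_i$, from $u_i$ to $v_i$ and $v_{i+1}$ (indices modulo $m$), and from $v_i$ to the depot. There are exactly two plans: $\boldsymbol x^A$ uses the arcs $(u_i,v_i)$, and $\boldsymbol x^B$ uses the arcs $(u_i,v_{i+1})$.

Put $\sigma=2^{1/q}$. Choose $\lambda\in(1,m)$ and $\delta\in(0,1)$ with $2(1-\delta)^p>1$. Give every $u_i$ offset $-2$. In $\boldsymbol x^A$, give every $v_i$ offset $-(1-\delta)\sigma$. In $\boldsymbol x^B$, give $v_1$ offset $-(1-\lambda\delta)\sigma$ and the other $v_i$ offset $-2$.

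In $\boldsymbol x^A$, the second term of (8) is positive at $v_i$ only if $\boldsymbol d$ has norm above $1-\delta$ on that route. This can happen on at most one route. With $U=b\delta\sigma$, up to terms that stay bounded as $b\to\infty$,
$$S(\boldsymbol x^A)=mU,\qquad J(\boldsymbol x^A)=U,\qquad S(\boldsymbol x^B)=J(\boldsymbol x^B)=\lambda U.$$
The separate model selects $\boldsymbol x^B$, whose common worst case approaches $\lambda$ times the optimum. Since $\lambda$ can approach $m=n/2$, the factor $m$ in Theorem 2 is sharp for values and for decisions. The factor $n$ in Proposition 1 has the right order for every finite $p$.

## 5. Complexity and Approximation

By Theorems 2 and 3, $J$ can be evaluated in polynomial time for $p\in\{1,\infty\}$, so the planning problem is then in NP. The norms in between behave differently.

**Theorem 4** *Fix a rational $p\in(1,\infty)$. The following hold for two-sample instances with customer-specific service levels.*

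*(i) Deciding whether $J(\boldsymbol x,\theta)>V$, for a given plan and number $V$, is NP-hard.*

*(ii) Deciding whether some plan has $J(\boldsymbol x,\theta)\le V$ is $\Sigma_2^{\mathrm P}$-hard. For $p=2$ it is $\Sigma_2^{\mathrm P}$-complete.*

*Proof:* Given in EC.1.5.

For these norms, the joint model has no mixed-integer linear formulation that can be built in polynomial time, unless the polynomial hierarchy collapses. A given plan can nevertheless be evaluated to any accuracy.

**Theorem 5** *Fix a rational $p\in(1,\infty)$. Given a plan with $J(\boldsymbol x,\theta)<\infty$ and $\varepsilon\in(0,1)$, one can find $\boldsymbol d\in\mathcal D(\theta)$ with*
$$\sum_lf_l(\boldsymbol d(\mathcal A_l))\ge(1-\varepsilon)J(\boldsymbol x,\theta)$$
*in time polynomial in the input size and $1/\varepsilon$.*

*Proof:* Given in EC.1.6.

## 6. Bounded Travel Times

Theorem 1 relies on rare, very long delays, which reach every downstream customer on any day. With upper bounds on travel times, the adversary must choose which days to worsen, and different customers are vulnerable on different days. The tractability of the $\ell_1$ case then disappears.

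**Theorem 6** *Let $p=1$, and let $\mathcal W$ be a box given in the input. Then $S$ is computable in polynomial time and estimates $J$ within a factor $n$. For every $\varepsilon>0$, estimating $J$ within $n^{1-\varepsilon}$ is NP-hard. This holds even for a given single route with finite $J$, zero earliest times, and one instance-dependent service level for all customers.*

*Proof:* Given in EC.1.8.

In this setting the separate model can be far from the common worst case, but no efficient method has an essentially better guarantee unless P = NP. The proof rests on the following construction.

**Proposition 2** *Fix an integer $t\ge1$. Let $(V,E)$ be a graph with $E\ne\emptyset$ and independence number $\iota$. Put $n=|V|^t$ and $M=2t|E|$, let $R$ be the least power of two above $n$, and put $D=MR$. In polynomial time one can construct $\boldsymbol s_1,\dots,\boldsymbol s_n\in\{\pm1\}^D$ such that:*

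*(a) some $\boldsymbol u\in\{\pm1\}^D$ has $\boldsymbol s_l^\top\boldsymbol u=D/2$ for at least $\iota^t$ indices $l$;*

*(b) every $\boldsymbol u\in[-1,1]^D$ has $\boldsymbol s_l^\top\boldsymbol u>D/2-3R/4$ for at most $\iota^t+16M^2$ indices $l$.*

*Proof:* Given in EC.1.7.

Close to Most Strings asks for a Hamming ball of a given radius that contains as many of $n$ given strings as possible. A factor $n$ is trivial. Boucher et al. (2013) excluded a polynomial-time approximation scheme unless ZPP = NP, and asked whether a constant factor is achievable. We know of no later improvement.

**Corollary 1** *For every $\varepsilon>0$, approximating Close to Most Strings within $n^{1-\varepsilon}$ is NP-hard, even over a binary alphabet.*

*Proof:* Given in EC.1.8.

## 7. Conclusion and Future Research

Without upper bounds on travel times, giving each customer a separate adversary is exact for the $\ell_\infty$ norm. For the $\ell_1$ norm it can cost a factor equal to the fleet size, and that loss is avoidable with one extra variable. For the norms in between, avoiding it exactly makes planning $\Sigma_2^{\mathrm P}$-hard. With a box support and the $\ell_1$ norm, its approximation guarantee is essentially the best possible.

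These are worst-case results, and we have not measured the gap on benchmark instances. Our reductions also choose the service levels. We leave open whether Theorems 4 and 6 persist for one fixed level, such as $\gamma=0$, and how the joint model behaves for Wasserstein distances of higher type.

# Electronic Companion

## EC.1. Proofs

### EC.1.1. Proof of Proposition 1

Fix $l$. Put $g(\mathbb P,\alpha)=\mathbb E_{\mathbb P}[(\xi_l+\alpha)^+]-(1-\gamma_l)\alpha$ and $a=\sup_{\mathbb P\in\mathcal F(\theta)}\rho_l(\mathbb P)$. Any $\alpha$ feasible in the $l$th term of (3) is feasible in (2) for every $\mathbb P$ in the ball, so that term is at least $a$.

Suppose $a<\infty$. Then $\min_{\alpha\in[0,a]}g(\mathbb P,\alpha)\le0$ for every $\mathbb P\in\mathcal F(\theta)$. The function $g$ is affine in $\mathbb P$ on a convex set, and is convex and continuous in $\alpha$ on a compact interval. The minimax theorem of Fan (1953) gives $\min_{\alpha\in[0,a]}\sup_{\mathbb P}g(\mathbb P,\alpha)\le0$, so the term is at most $a$.

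It follows that $J\le S$. The indices are nonnegative, so each of the $n$ terms of $S$ is at most $J$. ∎

### EC.1.2. Proof of Theorem 1

*(i)* Take a coupling that shows $\mathbb P\in\mathcal F(\theta)$, and put $d_a=\mathbb E|\tilde z_a-\tilde z_a^\dagger|$. By Jensen's inequality, $\boldsymbol d\in\mathcal D(\theta)$. From (1),
$$\xi_l(\tilde{\boldsymbol z})\le\xi_l(\tilde{\boldsymbol z}^\dagger)+\sum_{a\in\mathcal A_l}|\tilde z_a-\tilde z_a^\dagger|.$$
Hence, for all $l$ and $\alpha$,
$$\mathbb E_{\mathbb P}[(\xi_l+\alpha)^+]\le\mathbb E_{\mathbb P^\dagger}[(\xi_l+\alpha)^+]+\boldsymbol d(\mathcal A_l).$$
Every $\alpha$ feasible in (5) at $s=\boldsymbol d(\mathcal A_l)$ is thus feasible in (2).

*(ii)* For $\epsilon\in(0,1)$, let $\mathbb P_\epsilon$ be the law obtained by drawing $\tilde{\boldsymbol z}^\dagger$ and, independently with probability $\epsilon$, adding $\boldsymbol d/\epsilon$. It belongs to $\mathcal F(\theta)$, and the argument for (i) gives $\rho_l(\mathbb P_\epsilon)\le f_l(\boldsymbol d(\mathcal A_l))$.

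Let $C=\max_{l,\omega}\{\overline\tau_l+(\xi_l(\hat{\boldsymbol z}_\omega))^+\}$. Choosing the depot as $j$ in (1) yields
$$\xi_l(\hat{\boldsymbol z}_\omega+\boldsymbol d/\epsilon)\ge\boldsymbol d(\mathcal A_l)/\epsilon-\overline\tau_l\ge(\xi_l(\hat{\boldsymbol z}_\omega))^++\boldsymbol d(\mathcal A_l)/\epsilon-C.$$
For $\alpha\ge0$ we have $(\xi)^++\alpha\ge(\xi+\alpha)^+$. Adding $\boldsymbol d/\epsilon$ therefore raises $(\xi_l+\alpha)^+$ by at least $\boldsymbol d(\mathcal A_l)/\epsilon-C$. It never lowers this quantity, because $\xi_l$ is nondecreasing. So for all $\alpha\ge0$,
$$\mathbb E_{\mathbb P_\epsilon}[(\xi_l+\alpha)^+]\ge\mathbb E_{\mathbb P^\dagger}[(\xi_l+\alpha)^+]+(\boldsymbol d(\mathcal A_l)-C\epsilon)^+.$$
Thus $\rho_l(\mathbb P_\epsilon)\ge f_l\big((\boldsymbol d(\mathcal A_l)-C\epsilon)^+\big)$. Left-continuity gives (ii), also when the limit is infinite.

The formula for $J$ follows. Its maximum is attained, since the objective is either infinite somewhere on $\mathcal D(\theta)$ or continuous on it. The formula for $S$ follows from Proposition 1 and $\max_{\boldsymbol d\in\mathcal D(\theta)}\boldsymbol d(\mathcal A_l)=\theta k_l^{1/q}$. ∎

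### EC.1.3. Proof of Theorem 2

For $p=1$ the set $\mathcal D(\theta)$ is a simplex. The objective in (7) is convex and nondecreasing, so it is maximized at a vertex that puts $\theta$ on one arc. Only arcs of the plan matter, and within a route the first arc exposes every customer. This gives the formula. It implies $F_r(\theta)\le J$ for every route, and summing gives $S\le mJ$. ∎

### EC.1.4. Proof of Theorem 3

Put $\theta e_{k_l}$ on the arc entering each customer $l$. This vector has norm $\kappa\theta$. By telescoping, it gives each $l$ the exposure $\theta k_l^{1/q}$. The inequalities now follow from (7).

For sharpness, take one sample with zero travel times, zero earliest times, and very large deadlines. Then $f_l(s)=w_ls$ on the relevant range, where $w_l=1/(1-\gamma_l)$ can be any number that is at least $1$. The objective in (7) is linear. The coefficient of an arc is the total weight of the customers downstream of it.

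If $1<p<\infty$, the sequence $e_k$ is positive and strictly decreasing. For large $C$ we can therefore choose the weights so that the arc entering $l$ has coefficient $Ce_{k_l}^{p-1}$. Then $S(\boldsymbol x,\theta)=C\theta\kappa^p$, while Hölder's inequality gives $J(\boldsymbol x,\theta')=C\theta'\kappa^{p-1}$.

If $p=1$, give every route the same total weight $C$. Then $S(\boldsymbol x,\theta)=C\kappa\theta$ and $J(\boldsymbol x,\theta')=C\theta'$. If $p=\infty$, then $\kappa=1$, and $J=S$ is strictly increasing in the radius. ∎

### EC.1.5. Proof of Theorem 4

We detect a subset sum with a strictly concave function, a familiar device (cf. Ahmed and Atamtürk 2011).

*Step 1: The source problem.* Given positive integers $u_1,\dots,u_r$, $v_1,\dots,v_k$, and $T$, consider the question
$$\text{is there }I'\subseteq[r]\text{ such that }\boldsymbol u(I')+\boldsymbol v(I)\ne T\text{ for all }I\subseteq[k]\,? \tag{EC.1}$$
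For $r=0$ this is the complement of Subset Sum. Eggermont and Woeginger (2013) prove that it is $\Sigma_2^{\mathrm P}$-complete to decide, given $\boldsymbol v$, $T_0$, and $r\le k$, whether some integer in $[T_0,T_0+2^r)$ is not a subset sum of $\boldsymbol v$. That is (EC.1) with $u_j=2^{j-1}$ and $T=T_0+2^r-1$. Multiplying all data by one integer, we may assume $v_i\ge2^q$.

*Step 2: The instance.* We first allow real parameters. The function $b^q-(b^\circ)^q$ equals $2^q-1$ at $b=2$ and has derivative at least $3/4$ for $b\ge2$. So there is $b_i\ge2$ with $b_i^q-(b_i^\circ)^q=v_i$.

For each $i\in[k]$, create one customer with slope $b_i$ and offset $-v_i/b_i$. By (8), its curve is
$$\max\{b_i^\circ s,\ b_is-v_i\}.$$

For each $j\in[r]$, create a pair $j',j''$ with slopes $2$ and $\beta_j=(2^q+u_j)^{1/q}$. Each has offset $0$ when visited first. In the first sample, arc $(j',j'')$ takes time $0$ and arc $(j'',j')$ takes time $u_j$. Let $d_1,d_2$ be the entries of $\boldsymbol d$ on the first two arcs of the pair's route. The pair contributes
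$$(2+\beta_j)d_1+\beta_jd_2\quad\text{if }j'\text{ is first},\qquad(2+\beta_j)d_1+2d_2+u_j\quad\text{if }j''\text{ is first}.$$

Depot arcs and arcs within a pair cost $0$, and all other arcs cost $1$. Set the budget to $0$, let $m=k+r$, and make capacity nonbinding. Each single customer and each pair must then have exactly one vehicle. A plan is specified by the set $I'$ of pairs in which $j'$ comes first.

*Step 3: The value of a plan.* In (7), first choose the set $I$ of single customers whose second affine piece is used, and then maximize over $\boldsymbol d$ by Hölder's inequality. With
$$G=\sum_i(b_i^\circ)^q+\sum_j\big((2+\beta_j)^q+2^q\big),\qquad\phi(y)=\theta(G+y)^{1/q}-y,$$
this gives
$$J(\boldsymbol x,\theta)=\boldsymbol u([r])+\max_{I\subseteq[k]}\phi\big(\boldsymbol u(I')+\boldsymbol v(I)\big).$$

Take $\theta=q(G+T)^{1/p}$. Then $\phi$ is concave, $\phi'(T)=0$, and $-\phi''\ge1/(2p(G+T+1))$ on $[0,T+1]$. Every integer $y\ge0$ other than $T$ therefore satisfies
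$$\phi(y)\le\phi(T)-\Gamma,\qquad\Gamma=\frac1{4p(G+T+1)}.$$
Put $V=\boldsymbol u([r])+\phi(T)-\Gamma/2$. If some $I$ has $\boldsymbol u(I')+\boldsymbol v(I)=T$, then $J=V+\Gamma/2$. Otherwise $J\le V-\Gamma/2$.

*Step 4: Rational data.* For any nearby parameters, $J$ is a maximum of terms of the form "intercept plus $\theta$ times the $\ell_q$ norm of a coefficient vector." These terms are Lipschitz in the slopes, offsets, and radius. The Lipschitz constants, the parameters, and $1/\Gamma$ are all at most exponential in a polynomial of the input size.

Computing the parameters and $V$ to polynomially many bits by bisection, with slopes rounded up, thus changes every $J$ and $V$ by less than $\Gamma/8$. A sufficiently large $\overline\tau$ also has polynomially many bits. This proves the hardness in (ii). Taking $r=0$ proves (i).

*Step 5: Membership for $p=2$.* A plan has $J\le V$ exactly when two conditions hold. First, $\theta\sqrt{k_l}\le\bar s_l$ for all $l$. Second, for every choice of one piece of (6) per customer, the resulting affine function has maximum at most $V$ on $\mathcal D(\theta)$. Each such test compares a rational number with one square root. The problem is therefore in $\Sigma_2^{\mathrm P}$. ∎

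### EC.1.6. Proof of Theorem 5

We combine value rounding (Ibarra and Kim 1975) with a structural property of $\boldsymbol d$. Assume $\theta>0$, so that $J\ge\theta$. Extend each $f_l$ to all $s\ge0$ by formula (6). This leaves (7) unchanged, because $J$ is finite.

Compute a rational $L$ with $L\le\max_lf_l(\theta k_l^{1/q})\le2L$. Then $L\le J\le2nL$. Put $\delta=\varepsilon L/(2n)$, and give customer $l$ the rational *grid points*
$$g_l(v)=\min\{s\ge0\mid f_l(s)\ge v\delta\},\qquad v=0,1,\dots,\lfloor4n^2/\varepsilon\rfloor.$$
The *reward* of $\boldsymbol d$ is $\sum_l\lfloor f_l(\boldsymbol d(\mathcal A_l))/\delta\rfloor$. On $\mathcal D(\theta)$ it is at most $J/\delta\le4n^2/\varepsilon$.

*Step 1: A structured solution.* Let $\boldsymbol d^*$ be optimal in (7), and put $v_l=\lfloor f_l(\boldsymbol d^*(\mathcal A_l))/\delta\rfloor$. Let $\boldsymbol d\ge\boldsymbol 0$ minimize $\sum_ad_a^p$ subject to $\boldsymbol d(\mathcal A_l)\ge g_l(v_l)$ for all $l$. Since $\boldsymbol d^*$ satisfies these constraints, $\boldsymbol d\in\mathcal D(\theta)$. Its reward is at least $\sum_lv_l\ge J/\delta-n$.

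Suppose the constraint of $l$ is slack. If $l$ is last on its route, then $\boldsymbol d$ vanishes on the arc entering $l$. Otherwise $\boldsymbol d$ takes equal values on the arcs entering and leaving $l$. Indeed, a small transfer from the larger entry to the smaller would change only the exposure of $l$ and would lower $\sum_ad_a^p$.

Each route thus splits into blocks on which $\boldsymbol d$ is constant. Every block ends at a customer whose exposure is a grid point, except possibly a final block on which $\boldsymbol d$ is zero.

*Step 2: Dynamic programming.* Build an acyclic network with a node for each customer and grid point, a start node of exposure $0$ for each route, and a sink. Order the routes arbitrarily.

A block of $j$ arcs that raises the exposure from $s$ to $s'\ge s$ becomes a link of length $(s'-s)^p/j^{p-1}$. A final zero block, possibly empty, becomes a link of length $0$ to the next start node or to the sink. Each link determines the exposures of its customers, and hence their reward.

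The network has polynomial size. Its complete paths correspond to the structured vectors, and the length of a path is $\|\boldsymbol d\|_p^p$. For each total reward up to $4n^2/\varepsilon$, compute a shortest path by dynamic programming. Return the path of largest reward whose length is at most $\theta^p$. By Step 1, its objective value is at least $J-n\delta\ge(1-\varepsilon/2)J$.

*Step 3: Precision.* For integer $p$ all arithmetic is rational. Otherwise let $\Lambda$ be the largest slope in (6), and put $\eta=\varepsilon/(2n^2\Lambda)$. Round the lengths down and $\theta^p$ up, finely enough that every accepted vector has norm at most $(1+\eta)\theta$. The vector of Step 1 is still accepted. Dividing the output by $1+\eta$ restores feasibility. It lowers each exposure by at most $\eta n\theta$, and the objective by at most $\eta n^2\Lambda\theta\le\varepsilon J/2$. ∎

### EC.1.7. Proof of Proposition 2

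As in Boucher et al. (2013), prescribed variables are encoded by constant blocks and the others by balanced blocks. Here each string gets its own balanced block, taken from a Hadamard matrix. The power $t$ is the usual graph-product amplification.

Introduce $M$ sign variables. Half of them orient the edges in $t$ copies of the graph, and the rest are padding. Identify the indices $l$ with tuples $(v_1,\dots,v_t)\in V^t$. Index $l$ prescribes that, in copy $i$, every edge at $v_i$ points to $v_i$. It also prescribes $+1$ for enough padding variables to make exactly $M/2$ prescriptions. Write $\pi_{le}$ for the sign it prescribes for variable $e$.

The sinks of an orientation form an independent set, and any independent set can be made to consist of sinks. So the largest number of indices whose prescriptions one assignment satisfies is $\iota^t$.

Let $\boldsymbol h_1,\dots,\boldsymbol h_n$ be distinct nonconstant rows of the Sylvester–Hadamard matrix of order $R$. They are orthogonal to one another and to the all-ones vector $\boldsymbol 1$. The vector $\boldsymbol s_l$ has $M$ blocks of length $R$. Block $e$ equals $\pi_{le}\boldsymbol 1$ if $l$ prescribes $e$, and equals $\boldsymbol h_l$ otherwise.

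*(a)* Take a best assignment, and let block $e$ of $\boldsymbol u$ be $\boldsymbol 1$ times the value of variable $e$. Each satisfied index has $\boldsymbol s_l^\top\boldsymbol u=RM/2$.

*(b)* Let $\boldsymbol u_e$ be the blocks of $\boldsymbol u$, and put $\nu_l=\sum_e|\boldsymbol h_l^\top\boldsymbol u_e|/R$. Bessel's inequality gives $\sum_l(\boldsymbol h_l^\top\boldsymbol u_e)^2\le R^2$ for each $e$. By Cauchy–Schwarz, $\sum_l\nu_l^2\le M^2$. Hence at most $16M^2$ indices have $\nu_l>1/4$.

Any other index that satisfies the inequality in (b) has
$$\sum_{e\text{ prescribed by }l}\pi_{le}\frac{\boldsymbol 1^\top\boldsymbol u_e}{R}>\frac M2-1.$$
The sum has $M/2$ terms, each at most $1$, so all of them are positive. Such an index is satisfied by the assignment that gives $e$ the sign of $\boldsymbol 1^\top\boldsymbol u_e$, with zeros resolved arbitrarily. There are at most $\iota^t$ such indices. ∎

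### EC.1.8. Proofs of Theorem 6 and Corollary 1

For the $\ell_1$ norm and a polyhedral support, the worst-case expectation of a maximum of affine functions is the value of a polynomial-size linear minimization problem, in which the intercepts appear linearly (Mohajerin Esfahani and Kuhn 2018, Corollary 5.1). Each term of (3) is therefore a linear program. The factor $n$ is Proposition 1. It remains to prove hardness.

*Step 1: The instance.* Take the vectors of Proposition 2, and put
$$H=8nM,\quad H'=H+2n,\quad A=nDH,\quad\beta=\frac D4+\frac R8,\quad\alpha_0=\frac{DH-\beta}{A+D}.$$
Note that $0<\alpha_0\le1/n$ and $\beta<D$.

Create $2D$ *shared* samples $(j,+)$ and $(j,-)$ for $j\in[D]$. A shared sample is *critical* for customer $l$ if its sign is $s_{lj}$. Also create $A-D$ *private* samples for each customer, critical for that customer alone. Every customer then has exactly $A$ critical samples, and $N=2D+n(A-D)$.

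Put $\chi_{l\omega}=0$ if $\omega$ is critical for $l$, and $\chi_{l\omega}=1$ otherwise. Put $\chi_{0\omega}=0$. The route visits customers $1,\dots,n$ in order. In sample $\omega$, the arc entering $l$ takes time $1+\chi_{l-1,\omega}-\chi_{l\omega}\in\{0,1,2\}$. With deadlines $\overline\tau_l=l+\alpha_0$,
$$\xi_l(\hat{\boldsymbol z}_\omega)=-\alpha_0-\chi_{l\omega}.$$
The box allows $[0,H+1]$ on the first arc and $[0,2]$ on the next $n-1$ arcs. All other travel times are constant. Define $\gamma$ and $\theta$ by
$$(1-\gamma)N=A+D,\qquad N\theta=DH.$$
Since $N\ge A+D$, we have $\gamma\in[0,1)$. The instance has polynomial size for fixed $t$.

For $\lambda\in[0,1]$ put
$$\psi_l(\lambda)=N\,\mathbb E_{\mathbb P}[(\xi_l+\alpha_0+\lambda)^+]-(A+D)(\alpha_0+\lambda).$$
Then $\alpha_0+\lambda$ is feasible in (2) exactly when $\psi_l(\lambda)\le0$.

*Step 2: A lower bound on $J$.* Take $\boldsymbol u$ from Proposition 2(a). Let $\mathbb P$ lengthen the first arc by $H$ in the $D$ samples $(j,u_j)$. This distribution belongs to $\mathcal F(\theta)$.

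If $\boldsymbol s_l^\top\boldsymbol u=D/2$, exactly $D/4$ of these samples are not critical for $l$. Therefore
$$\psi_l(\lambda)=A\lambda+DH-(1-\lambda)\frac D4-(A+D)(\alpha_0+\lambda)=\frac R8-\frac{3D}4\lambda.$$
The feasible set in (2) is an interval, so $\rho_l(\mathbb P)=\alpha_0+1/(6M)$. Hence $J\ge\iota^t/(6M)$.

*Step 3: A bound for every distribution.* Take any $\mathbb P\in\mathcal F(\theta)$ and its coupling. Let $\Delta=\sum_a(\tilde z_a-\tilde z_a^\dagger)^+$. The box forces $0\le\Delta\le H'$. Let $y_\omega=\mathbb E[\Delta\mid\omega]/H'$, where we condition on the sample drawn. Then $\boldsymbol y\in[0,1]^N$ and $H'\sum_\omega y_\omega\le DH$.

A convex function of $\Delta$ lies below its chord on $[0,H']$. Given $\omega$, this yields
$$(\xi_l(\tilde{\boldsymbol z})+\alpha_0+\lambda)^+\le(\lambda-\chi_{l\omega}+\Delta)^+\le\lambda(1-\chi_{l\omega})+\frac\Delta{H'}\big(H'-(1-\lambda)\chi_{l\omega}\big).$$
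Take conditional expectations and sum over $\omega$. The resulting bound increases in each $y_\omega$. We may therefore raise $\boldsymbol y$ within $[0,1]^N$ until $Y:=\sum_\omega y_\omega$ equals $DH/H'$. With $L_l=\sum_\omega\chi_{l\omega}y_\omega$, we obtain
$$\psi_l(\lambda)\le\beta-D\lambda-(1-\lambda)L_l\qquad\text{for all }l\text{ and }\lambda\in[0,1].$$
Taking $\lambda=1$ shows that $\rho_l(\mathbb P)\le\alpha_0+1$ for all $l$, so $J$ is finite. Taking $\lambda=0$ shows that $\rho_l(\mathbb P)\le\alpha_0$ unless $L_l<\beta$.

*Step 4: Counting the exceptions.* Put $u_j=y_{(j,+)}-y_{(j,-)}\in[-1,1]$. Let $Y_0$ be the total of $\boldsymbol y$ on the shared samples, and let $Y_l$ be its total on the private samples of $l$. Then
$$L_l=\frac{Y_0-\boldsymbol s_l^\top\boldsymbol u}2+(Y-Y_0-Y_l)\ge\frac{Y-\boldsymbol s_l^\top\boldsymbol u}2-Y_l.$$
We have $0\le D-Y=2nD/H'\le R/4$. Since $Y\le MR$, at most $8M$ customers have $Y_l>R/8$. For any other customer, $L_l<\beta$ implies
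$$\boldsymbol s_l^\top\boldsymbol u>Y-2Y_l-2\beta\ge\frac D2-\frac{3R}4.$$
By Proposition 2(b), the total SRI is at most $n\alpha_0+8M+\iota^t+16M^2$. Together with Step 2, this gives
$$\frac{\iota^t}{6M}\le J\le26M^2\iota^t. \tag{EC.2}$$

*Step 5: The gap.* Suppose $\hat J$ estimates $J$ within $n^{1-\varepsilon}$. By (EC.2), the number $(6M\hat J)^{1/t}$ estimates $\iota$ within $(156M^3)^{1/t}|V|^{1-\varepsilon}$. Fix $t\ge14/\varepsilon$. Since $M\le t|V|^2$, this factor is at most $|V|^{1-\varepsilon/2}$ for all large graphs. Approximating the independence number within $|V|^{1-c}$ is NP-hard for every $c>0$ (Zuckerman 2007). This proves Theorem 6.

For Corollary 1, use the strings $\boldsymbol s_l$ with radius $D/4$. A string $\boldsymbol u\in\{\pm1\}^D$ is within that Hamming distance of $\boldsymbol s_l$ exactly when $\boldsymbol s_l^\top\boldsymbol u\ge D/2$. By Proposition 2, the optimum lies between $\iota^t$ and $\iota^t+16M^2$. It therefore obeys the bounds in (EC.2), and Step 5 applies unchanged. ∎
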